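\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Blended Dynamics under Rank-deficient Coupling\\ on Directed Graphs with Unequal Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
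A heterogeneous multi-agent system with different, possibly singular, positive semi-definite coupling matrices is known to follow its blended dynamics if this dynamics is stable, the graph is undirected and connected, and one common gain is large. We treat every directed graph, with an arbitrary constant gain on each link. The small parameter is the largest mean exit time $\tau$ of the random walk whose jump rates are the gains. Suppose that each agent applies its own matrix to the differences it receives and that the blended dynamics is contractive. We prove that, for $\tau\le\tau^*$, the network stays for all time within $M\tau$ of the blended trajectory plus a boundary layer. The constants $\tau^*$ and $M$ depend on the agents, the contraction constants and the size of the initial state, but not otherwise on the graph or the gains. On every graph, some agents have asymptotic error exactly $\tau$. Corresponding upper bounds hold for compact attractors. When the matrices act on the transmitted states instead, we find the exact condition under which the coupling flow converges. The same upper bounds then hold, with constants that, on unbalanced graphs, also depend on the spread of the gains.
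\end{abstract}

\section{Introduction}

We consider agents $i\in\NN:=\{1,\dots,N\}$ with states $x_i\in\R^n$ that obey either
\begin{subequations}\label{eq:sys}
\begin{equation}\label{eq:a}
\dot x_i=f_i(t,x_i)+B_i\sum_{j}k_{ij}(x_j-x_i)
\end{equation}
or
\begin{equation}\label{eq:b}
\dot x_i=f_i(t,x_i)+\sum_{j}k_{ij}(C_jx_j-C_ix_i).
\end{equation}
\end{subequations}
The matrices $B_i$ and $C_i$ are symmetric and positive semi-definite. They may be singular and need not commute. The gains $k_{ij}\ge0$ are constants, not all zero, with $k_{ii}=0$. No symmetry or connectivity is imposed on them. Each $f_i$ is piecewise continuous in $t$ and locally Lipschitz in $x_i$ uniformly in $t$, and $f_i(\cdot,0)$ is bounded.

\citet{LS20} analyzed \eqref{eq:sys} for $k_{ij}=k\alpha_{ij}$, where $[\alpha_{ij}]$ is a fixed undirected connected graph. They identified the slow subsystem as $k\to\infty$ and called it the blended dynamics. Their Theorem~1 states that, if the blended dynamics is contractive, the asymptotic distance between the network and the blended trajectory is below any prescribed level once $k$ exceeds a threshold. Their Theorems~2 and~3 treat compact attractors. The threshold depends on the graph, no rate is stated, and unequal gains are listed as a problem for future work.

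The case of identity coupling matrices is better understood. It goes back to \citet{Kim16} and \citet{PL17}. \citet{MPL22} treat semi-passive agents on a fixed directed graph with a spanning tree. \citet{JLS26} obtain an asymptotic error $O(1/k)$ on a fixed, strongly connected and balanced graph, even with delays of order $1/k$. \citet{LTS22} replace the common gain by nonlinear funnel coupling. For different singular matrices, the later survey by \citet{LS22} keeps the undirected graph and the common gain. Definite matrices without agent dynamics appear in matrix-scaled consensus on undirected graphs \citep{Trinh22}, and orthogonal projections appear in linear equation solvers and observers on directed graphs \citep{MLM15,WLAM22}. We know of no approximation theorem for \eqref{eq:sys} with general coupling matrices that covers all directed graphs, or that is uniform in the ratios of the gains.

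Uniformity is the main difficulty. When the ratios of the gains are unbounded, the coupling has many time scales and the slow subspace moves with the gains. The usual Lyapunov function, weighted by a left null vector of the Laplacian, can become arbitrarily ill-conditioned. The approximation can even fail while every nonzero gain tends to infinity (Section~\ref{sec:unbalanced}).

We show that one number $\tau$, a mean exit time of the random walk with rates $k_{ij}$, controls the problem.
\begin{enumerate}
\item For \eqref{eq:a} on any directed graph, the coupling flow converges to a projection on the time scale $\tau$, with constants independent of the graph and the gains (Theorem~\ref{thm:flow}).
\item If the blended dynamics of \eqref{eq:a} is contractive and $\tau\le\tau^*$, then the error is at most $M\tau$ for all $t\ge0$, after a boundary layer is subtracted (Theorem~\ref{thm:main}). Here $\tau^*$ and $M$ depend only on the agents, the contraction constants and a bound on the initial state. Theorem~\ref{thm:attr} is the counterpart for compact attractors.
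\item On every graph there are scalar agents of the form \eqref{eq:a}, with contractive blended dynamics, whose error tends to exactly $\tau$ (Theorem~\ref{thm:lower}).
\item For \eqref{eq:b}, the coupling flow converges if and only if certain subspaces are nested (Theorem~\ref{thm:out}). Item~2 then holds as well. If the graph is unbalanced, the constants also depend on a scale-invariant measure of the spread of the gains.
\end{enumerate}
For a common gain on a fixed graph, $\tau$ is proportional to $1/k$. Thus the three theorems of \citet{LS20} are special cases, and the first acquires the rate $O(1/k)$.

Several ingredients are borrowed. The description of a high-gain limit by a projection is classical \citep{CR79}. Lemma~\ref{lem:proj} is a version of results of \citet{AA65}, \citet{ADW84} and \citet{Mes96}; see also \citet{BT26}. Products of projections along walks in a graph were used by \citet{MLM15}. Sector bounds from cycle decompositions are known for Markov processes \citep{KLO12}. The main new step is Lemma~\ref{lem:sector}. It replaces the stationary distribution by that of a walk restarted at the agent with the largest state, and this gives a resolvent bound in the maximum norm that is free of the gains.

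Section~\ref{sec:dec} splits the coupling into slow and fast parts. Section~\ref{sec:behavior} states the approximation theorems, Section~\ref{sec:cases} estimates $\tau$ for several gain patterns, and Section~\ref{sec:app} applies the results to state estimation. The longer proofs are in the Appendix.

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm and $\langle a,b\rangle=a^*b$. For $x=\col(x_1,\dots,x_N)$ we put $\|x\|=\max_i|x_i|$, and block matrices carry the induced norm. The distance from $x$ to a set $\AAA$ in this norm is $\|x\|_\AAA$. The pseudoinverse of $X$ is $X^+$. Let $d_i=\sum_jk_{ij}$. The Laplacian $\LL$ is given by $(\LL v)_i=\sum_jk_{ij}(v_i-v_j)$, its principal submatrix on $S\subset\NN$ is $\LL_S$, and $L=\LL\otimes I_n$. The graph is \emph{balanced} if $\sum_jk_{ji}=d_i$ for every $i$. Undirected graphs are balanced.

\section{Decomposition into Slow and Fast Parts}\label{sec:dec}

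\subsection{Preliminaries}

With $F=\col(f_1,\dots,f_N)$, $\bB=\diag(B_i)$ and $\bC=\diag(C_i)$, the network is
\[
\dot x=F(t,x)-Ax,\qquad A=\bB L\ \text{ for \eqref{eq:a}},\qquad A=L\bC\ \text{ for \eqref{eq:b}}.
\]
Consider the continuous-time random walk on $\NN$ that jumps from $i$ to $j$ at rate $k_{ij}$. It moves from an agent to one that the agent listens to. A set is \emph{closed} if the walk cannot leave it. A \emph{root class} is a minimal nonempty closed set, that is, a strongly connected component that receives no information from outside. A nonempty set $S$ is \emph{transient} if it contains no root class.

The walk leaves a transient set $S$ almost surely. Hence $-\LL_S$ is Hurwitz, and $(\LL_S^{-1})_{ij}\ge0$ is the mean time that the walk from $i$ spends at $j$ before leaving $S$.

\begin{definition}
The \emph{exit time} of the graph is
\begin{equation}\label{eq:tau}
\tau:=\max_{S\ \mathrm{transient}}\ \max_{i\in S}\ (\LL_S^{-1}\mathbf 1)_i\in(0,\infty).
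\end{equation}
\end{definition}

For a strongly connected graph, $\tau$ is the largest mean hitting time between two agents.

Let $U_i=\im B_i$ for \eqref{eq:a} and $U_i=\im C_i$ for \eqref{eq:b}, and put $\UU=U_1\times\dots\times U_N$. For a root class $R$, let $V_R=\bigcap_{l\in R}U_l$, and let $(\pi_l)_{l\in R}$ be the stationary distribution of the walk on $R$. The orthogonal projections onto $U_i$ and $V_R$ are $P_i$ and $P_R$.

Whenever $\R^{nN}=\ker A\oplus\im A$, we denote by $\Pi$ the projection onto $\ker A$ along $\im A$, and we set
\[
E(t):=e^{-tA}-\Pi=e^{-tA}(I-\Pi).
\]

\subsection{Decomposition for \eqref{eq:a}}

\begin{theorem}\label{thm:flow}
Let $A=\bB L$. There is $c\ge1$, depending only on the set $\{B_1,\dots,B_N\}$, such that for every choice of the gains we have $\R^{nN}=\ker A\oplus\im A$ and
\[
\|\Pi\|\le c,\qquad \|E(t)\|\le cN\ln(2N)\exp\Big(-\frac{t}{cN\tau}\Big),\quad t\ge0 .
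\]
\end{theorem}

The factor $N$ in the exponent is needed. On a directed cycle with unit gains and $B_i=1$, we have $\tau=N-1$, and $A$ has a nonzero eigenvalue with real part $1-\cos(2\pi/N)\le2\pi^2/(N\tau)$.

The slow variables can be written down explicitly.

\begin{proposition}\label{prop:coord}
Let $A=\bB L$. The linear map that sends $x$ to the collection
\begin{equation}\label{eq:z}
z_i=(I-P_i)x_i\quad(i\in\NN),\qquad \bar z_R=P_R\sum_{l\in R}\pi_lB_l^+x_l\quad(R\text{ a root class})
\end{equation}
is onto $\prod_iU_i^\perp\times\prod_RV_R$, and its kernel is $\im A$. Hence \eqref{eq:z} defines coordinates on $\ker A$.
\end{proposition}

\subsection{Decomposition for \eqref{eq:b}}

On undirected graphs, $\bC L$ and $L\bC$ are transposes of each other. On directed graphs this duality is lost, and \eqref{eq:b} needs the condition
\begin{equation}\label{eq:nest}
V_R\subset U_i\quad\text{whenever the walk from $i$ can reach the root class $R$.}
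\end{equation}
It holds if the graph is strongly connected or balanced, and on every graph if all $U_i$ coincide.

\begin{theorem}\label{thm:out}
Let $A=L\bC$. Then $e^{-tA}$ converges as $t\to\infty$ if and only if \eqref{eq:nest} holds. More precisely:
\begin{enumerate}
\item[(i)] If \eqref{eq:nest} fails, there is $x$ with $Ax\ne0$ and $A^2x=0$.
\item[(ii)] If \eqref{eq:nest} holds and $\tau\max_id_i\le\chi$, then $\R^{nN}=\ker A\oplus\im A$ and
\begin{equation}\label{eq:mu}
\|\Pi\|\le\mu,\qquad\|E(t)\|\le\mu e^{-t/(\mu\tau)},\quad t\ge0,
\end{equation}
where $\mu\ge1$ depends only on $(C_1,\dots,C_N)$ and $\chi$.
\item[(iii)] If the graph is balanced, \eqref{eq:mu} holds with $\mu$ depending only on $(C_1,\dots,C_N)$.
\end{enumerate}
\end{theorem}

In case (i), take $f_i=0$ and multiply all gains by $k$. The solution $x-ktAx$ diverges as $k\to\infty$ for every $t>0$, so there is no high-gain limit. In case (ii), the parameter $\chi$ cannot be omitted. For two scalar agents with $C_1=0$, $C_2=1$ and positive gains, $\|\Pi\|=1+k_{12}/k_{21}$.

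\section{Behavior of the Network}\label{sec:behavior}

Throughout this section the graph is arbitrary for \eqref{eq:a}, and it satisfies \eqref{eq:nest} for \eqref{eq:b}. Then \eqref{eq:mu} holds by Theorem~\ref{thm:flow} or~\ref{thm:out}.

We call a constant \emph{uniform} if it depends only on the agents (their number, vector fields and coupling matrices) and on the parameters fixed in the statement. For \eqref{eq:b} on an unbalanced graph, and only then, it may also depend on the bound $\chi$.

The \emph{blended dynamics} is
\begin{equation}\label{eq:blend}
\dot\xi=\Pi F(t,\xi),\qquad\xi\in\ker A,
\end{equation}
and the \emph{blended trajectory} is its solution with $\xi(0)=\Pi x(0)$. For \eqref{eq:a}, in the coordinates \eqref{eq:z} of $\xi$, it reads
\begin{equation}\label{eq:blendz}
\dot z_i=(I-P_i)f_i(t,\xi_i),\qquad\dot{\bar z}_R=P_R\sum_{l\in R}\pi_lB_l^+f_l(t,\xi_l).
\end{equation}
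Each agent keeps its uncoupled part, and each root class contributes one weighted average.

The coordinate changes of \citet{LS20} bring $A$ to the form $\diag(0,0,kQ)$ with $Q$ positive definite. So in their setting \eqref{eq:blend} is their blended dynamics written in the original coordinates, and $\xi$ is their limiting solution.

\begin{definition}
Let $\kappa\ge1$ and $\lambda>0$. The blended dynamics is \emph{$(\kappa,\lambda)$-contractive} if it is forward complete and any two solutions satisfy
\[
\|\xi(t)-\xi'(t)\|\le\kappa e^{-\lambda(t-t_0)}\|\xi(t_0)-\xi'(t_0)\|,\qquad t\ge t_0\ge0 .
\]
\end{definition}

Contraction in a constant quadratic metric, as assumed by \citet{LS20}, implies this property for some $\kappa$ and $\lambda$. The following is our main result.

\begin{theorem}\label{thm:main}
Fix $\kappa$, $\lambda$ and $r>0$. There are uniform constants $\tau^*,M>0$ with the following property. If $\tau\le\tau^*$, the blended dynamics is $(\kappa,\lambda)$-contractive, and $\|x(0)\|\le r$, then the solution of \eqref{eq:sys} exists on $[0,\infty)$ and
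\begin{equation}\label{eq:err}
\|x(t)-\xi(t)-E(t)x(0)\|\le M\tau
\end{equation}
for all $t\ge0$. In particular, $\limsup_{t\to\infty}\|x(t)-\xi(t)\|\le M\tau$.

If the $f_i$ are globally Lipschitz, uniformly in $t$, then $\tau^*$ and $M/(1+r)$ can be chosen independently of $r$.
\end{theorem}

As in the undirected case, the blended dynamics generally depends on the graph, so its contraction has to be checked for the graphs under consideration. Sections~\ref{sec:balanced} and~\ref{sec:app} give cases in which one check covers a whole class of graphs.

We next allow a compact attractor, such as a limit cycle.

\begin{theorem}\label{thm:attr}
Fix $r,T,\delta>0$ and a class $\mathcal{KL}$ function $\beta$. Let $\AAA\subset\ker A$ be nonempty and compact, and assume the following.
\begin{enumerate}
\item[(a)] Every solution $\zeta$ of \eqref{eq:blend} with $\|\zeta(t_0)\|_\AAA\le\delta$ satisfies $\|\zeta(t)\|_\AAA\le\beta(\|\zeta(t_0)\|_\AAA,t-t_0)$ for all $t\ge t_0$.
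\item[(b)] The set $\AAA$, the point $x(0)$ and the blended trajectory on $[0,T]$ lie in the ball $\|\cdot\|\le r$, and $\|\xi(T)\|_\AAA\le\delta/2$.
\end{enumerate}
Then:
\begin{enumerate}
\item[(i)] For each $\eta>0$ there are uniform $\tau^*,M>0$ such that, if $\tau\le\tau^*$, the solution exists on $[0,\infty)$, satisfies \eqref{eq:err} on $[0,T]$, and has $\limsup_{t\to\infty}\|x(t)\|_\AAA\le\eta$.
\item[(ii)] If $\beta(a,t)=\kappa ae^{-\lambda t}$, there are uniform $\tau^*,M>0$ such that, if $\tau\le\tau^*$,
\[
\limsup_{t\to\infty}\|x(t)\|_\AAA\le M\tau\varphi,\qquad\varphi:=\sup_{t\ge0,\ y\in\AAA}\|(I-\Pi)F(t,y)\|.
\]
If moreover $\varphi=0$, then $\|x(t)\|_\AAA\to0$ exponentially.
\end{enumerate}
\end{theorem}

In the worst case over the agents, $\tau$ cannot be replaced by a quantity of smaller order.

\begin{theorem}\label{thm:lower}
For every choice of the gains there is a network \eqref{eq:a} with $n=1$, $B_i\in\{0,1\}$ and $f_i\in\{-x_i,\,1\}$ whose blended dynamics is $\dot\xi=-\xi$ and whose solution from $x(0)=0$ satisfies
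\[
\lim_{t\to\infty}\|x(t)-\xi(t)\|=\tau .
\]
If $\tau>N$, replacing each $f_i=1$ by $f_i=x_i$ leaves the blended dynamics unchanged and makes the network unstable.
\end{theorem}

For fixed $N$ there are only finitely many such families of agents. Hence, along any sequence of graphs with $\tau\not\to0$, one fixed family has $(1,1)$-contractive blended dynamics and an error bounded away from zero on a subsequence.

\section{Special Cases}\label{sec:cases}

\subsection{A Common Gain, or One Gain per Agent}

Let $[\alpha_{ij}]$ be a fixed directed graph with exit time $\tau_\alpha$. If $k_{ij}=k\alpha_{ij}$, then $\tau=\tau_\alpha/k$, while $\Pi$ and $\tau\max_id_i$ do not depend on $k$. Theorem~\ref{thm:main} therefore gives an error $O(1/k)$, and it contains Theorem~1 of \citet{LS20}.

Now let $\AAA$ be uniformly asymptotically stable for \eqref{eq:blend}. Then (a) of Theorem~\ref{thm:attr} holds for some $\beta$ and $\delta$. Let $x(0)$ range over a compact set that $\Pi$ maps into the domain of attraction. By continuous dependence and (a), condition (b) holds for every large $T$, with one $r$ for the whole set. This yields their Theorem~2. The vanishing condition in their Theorem~3 is $\varphi=0$.

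If each agent chooses its own gain, $k_{ij}=k_i\alpha_{ij}$ with $k_i>0$, then the $j$th column of $\LL_S^{-1}$ is divided by $k_j$. Thus
\[
\tau\le\tau_\alpha/\min_ik_i ,
\]
and for \eqref{eq:a} no bound on the ratios $k_i/k_j$ is needed.

\subsection{Balanced Graphs with One Gain per Link}\label{sec:balanced}

For $W\subset\NN$ let $k(W)=\sum_{i\in W,\,j\notin W}k_{ij}$, and let $k_{\rm cut}$ be the least positive value of $k(W)$. It is at least the smallest nonzero gain.

\begin{proposition}
If the graph is balanced, then $\tau\le N^2/k_{\rm cut}$.
\end{proposition}

\begin{proof}
Let $S$ be transient, and extend $h=\LL_S^{-1}\mathbf 1$ by zero outside $S$. Let $a>b\ge0$ be consecutive values of $h$, and let $W=\{i:h_i\ge a\}\subset S$. The set $W$ is not closed, so $k(W)\ge k_{\rm cut}$. By balance,
\[
N\ge\sum_{i\in W}(\LL h)_i=\sum_{i\notin W,\,j\in W}k_{ij}h_j-\sum_{i\in W,\,j\notin W}k_{ij}h_j\ge k(W)(a-b).
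\]
There are fewer than $N$ such gaps between $0$ and $\max_ih_i$.
\end{proof}

Suppose in addition that the graph is strongly connected and that all $B_i$ have the same image. Then $\ker A=\{x:P_1x_1=\dots=P_Nx_N\}$ and $\pi_l=1/N$, so \eqref{eq:blendz} does not depend on the graph. If it is contractive, then for initial states in a given ball one threshold on $k_{\rm cut}$ and one bound $O(1/k_{\rm cut})$ serve all such graphs.

\subsection{Unbalanced Graphs with One Gain per Link}\label{sec:unbalanced}

Without balance, large gains do not suffice. Take three agents with $k_{21}=k_{32}=k$, $k_{23}=k^3$ and no other links. For $S=\{2,3\}$,
\[
\LL_S^{-1}\mathbf 1=\col(k+1/k,\ k+2/k).
\]
As $k\to\infty$, every nonzero gain diverges, and so does $\tau$. By Theorem~\ref{thm:lower}, the network can be unstable although its blended dynamics is contractive. The nonmonotone effect of directed weights on synchronization is itself known; see \citet{Wu26} for a spectral analysis.

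\section{Application to Distributed State Estimation}\label{sec:app}

Let agent $i$ measure the output $G_i\omega$ of a plant $\dot\omega=J\omega$. Let $U_i$ be the undetectable subspace of $(G_i,J)$, and let the columns of $Z_i$ be an orthonormal basis of $U_i^\perp$. Choose $\Lambda_i$ so that $J_i:=Z_i^T(J-\Lambda_iG_i)Z_i$ is Hurwitz. We use the observer of \citet{LS20} and \citet{WLAM22}, with one gain per link:
\[
\dot{\hat\omega}_i=J\hat\omega_i+\Lambda_iG_i(\omega-\hat\omega_i)+P_i\sum_jk_{ij}(\hat\omega_j-\hat\omega_i).
\]

\begin{corollary}
There is $\tau^*>0$, depending only on $J$ and $(G_i,\Lambda_i)_{i\in\NN}$, with the following property. On every directed graph with $\tau\le\tau^*$ in which the agents of each root class are jointly detectable, all errors $\hat\omega_i-\omega$ converge to zero exponentially from every initial state.
\end{corollary}

\begin{proof}
The errors obey \eqref{eq:a} with $B_i=P_i$ and $f_i=(J-\Lambda_iG_i)x_i$. Joint detectability means $V_R=\{0\}$, so $\im A=\UU$ by Proposition~\ref{prop:coord}. Hence $\xi=\Pi\col(Z_iZ_i^T\xi_i)$ on $\ker A$.

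Since $U_i$ is $J$-invariant and contained in $\ker G_i$, \eqref{eq:blendz} gives $\frac{d}{dt}Z_i^T\xi_i=J_iZ_i^T\xi_i$. If $|e^{tJ_i}|\le\kappa_0e^{-\lambda t}$ for all $i$, the blended dynamics is therefore $(c\kappa_0,\lambda)$-contractive on all these graphs. Apply Theorem~\ref{thm:attr}(ii) with $\AAA=\{0\}$ and $\|x(0)\|\le1$. Here $\varphi=0$, and linearity extends the conclusion to all initial states.
\end{proof}

\section{Conclusion}

For \eqref{eq:a}, approximation by a stable blended dynamics needs neither symmetry, nor connectivity, nor a common gain. It suffices that the exit time be small, and in the worst case over the agents this is also necessary. For \eqref{eq:b}, the additional obstruction is described by \eqref{eq:nest}. We have not determined the optimal growth of $M$ with $N$, and we have not treated time-varying gains, delays or nonlinear coupling.

\appendix

\section{Proofs for Section~\ref{sec:dec}}

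In this appendix all spaces are complexified, and $A=\bB L$ until the proof of Theorem~\ref{thm:out}. Choose $0<\underline b\le\bar b$ so that all nonzero eigenvalues of the $B_i$ lie in $[\underline b,\bar b]$. Let $\PP$ be the finite set of orthogonal projections onto sums of eigenspaces of a single $B_i$, including $0$. We use throughout that
\begin{equation}\label{eq:basic}
\im A\subset\UU,\qquad B_l^+(Ax)_l=P_l(Lx)_l .
\end{equation}

\subsection{Four Lemmas}

The first lemma is essentially known, as noted in the introduction. We prove the form that we need.

\begin{lemma}\label{lem:proj}
There are $\rho\in[0,1)$ and $\Gamma<\infty$, depending only on $\PP$, such that the following holds for all $m$ and all $Q_1,\dots,Q_m\in\PP$, with $V=\bigcap_l\im Q_l$.
\begin{enumerate}
\item[(i)] $|Q_m\cdots Q_1v|\le\rho|v|$ for all $v\in V^\perp$.
\item[(ii)] If $y_0=0$ and $y_l=Q_ly_{l-1}+(I-Q_l)u_l$ with $|u_l|\le1$, then $|y_m|\le\Gamma$.
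\end{enumerate}
\end{lemma}

\begin{proof}
(i) There are finitely many intersections of images of members of $\PP$, counting $\CC^n$. By equivalence of norms on $\CC^n/(W\cap W')$, there is $a\ge1$ such that
\[
\dist(v,W\cap W')\le a\max\{\dist(v,W),\dist(v,W')\}
\]
for any two such intersections $W,W'$.

Let $v\in V^\perp$ be a unit vector, let $v_l=Q_l\cdots Q_1v$, and define $\epsilon\ge0$ by
\[
\epsilon^2=1-|v_m|^2=\sum_l|v_l-v_{l-1}|^2 .
\]
Put $W_0=\CC^n$, $W_l=W_{l-1}\cap\im Q_l$ and $\delta_l=\dist(v,W_l)$. The product $Q_{l-1}\cdots Q_1$ is nonexpansive and fixes $W_{l-1}$, so $|v-v_{l-1}|\le2\delta_{l-1}$. Hence $\dist(v,\im Q_l)\le|v-v_l|\le2\delta_{l-1}+\epsilon$, and $\delta_l\le a(2\delta_{l-1}+\epsilon)$.

The subspace $W_l$ changes at most $n$ times, and $\delta_0=0$. Therefore $1=\delta_m\le(3a)^n\epsilon$, and we may take $\rho^2=1-(3a)^{-2n}$.

(ii) We construct by induction a bound $\Gamma_q$ valid whenever $V$ has codimension at most $q$. Clearly $\Gamma_0=0$. Let $V$ have codimension $q\ge1$, and note that all $y_l$ lie in $V^\perp$. Cut the sequence into consecutive blocks, ending each block as soon as the images within it intersect in $V$. A possibly empty remainder is left over.

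The remainder has an intersection of codimension less than $q$, and so does each block with its last term removed. By the induction hypothesis and (i), a block acts on $V^\perp$ as an affine map with linear part of norm at most $\rho$ and offset of norm at most $\Gamma_{q-1}+1$. Thus $|y_l|\le(\Gamma_{q-1}+1)/(1-\rho)$ at the end of every block. The remainder has a nonexpansive linear part and an offset of norm at most $\Gamma_{q-1}$. So $\Gamma_q=\Gamma_{q-1}+(\Gamma_{q-1}+1)/(1-\rho)$ works, and we set $\Gamma=\Gamma_n$.
\end{proof}

\begin{lemma}\label{lem:Pi}
We have $\CC^{nN}=\ker A\oplus\im A$ and $\|\Pi\|\le\Gamma$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the closed convex hull of all points $y_m$, $m\ge0$, that occur in Lemma~\ref{lem:proj}(ii). It lies in the ball of radius $\Gamma$. It is invariant under $y\mapsto Qy+(I-Q)u$ whenever $|u|\le1$ and $Q$ is in the convex hull of $\PP$.

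Let $s>0$ and $\|u\|\le1$. The equation $(sI+A)x=su$ is equivalent to
\begin{equation}\label{eq:fix}
x_i=\Theta_i\bar x_i+(I-\Theta_i)u_i,\qquad\Theta_i=d_iB_i(sI+d_iB_i)^{-1},
\end{equation}
where $\bar x_i=\sum_jk_{ij}x_j/d_i$ if $d_i>0$, and $\bar x_i=x_i$ otherwise. The eigenvalues of $\Theta_i$ lie in $[0,1)$. Moreover, $\Theta_i=\int_0^1Q_i(\theta)\,d\theta$, where $Q_i(\theta)\in\PP$ projects onto the eigenspaces of $\Theta_i$ with eigenvalue above $\theta$.

So the right side of \eqref{eq:fix} is a strict contraction in $\|\cdot\|$ that maps $\mathcal K^N$ into itself. Its unique fixed point lies in $\mathcal K^N$, whence
\[
\|s(sI+A)^{-1}\|\le\Gamma\qquad\text{for all }s>0 .
\]
If $A^2x=0$, then $s(sI+A)^{-1}x=x-Ax/s$, and boundedness forces $Ax=0$. This gives the direct sum. Finally, $s(sI+A)^{-1}\to\Pi$ as $s\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:exit}
Let $x\in\UU$, $h=\|Ax\|/\underline b$ and $K_0=n/(1-\rho)$.
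\begin{enumerate}
\item[(i)] For each root class $R$ there is $v_R\in V_R$ with $|x_l-v_R|\le K_0\tau h$ for all $l\in R$.
\item[(ii)] $\|x\|\le\max_R\max_{l\in R}|x_l|+\tau h$.
\item[(iii)] If all $\bar z_R$ in \eqref{eq:z} vanish, then $\|x\|\le K\tau\|Ax\|$, where $K=\big(1+K_0(1+\bar b/\underline b)\big)/\underline b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_0,X_1,\dots$ be the jump chain of the walk, with transition probabilities $k_{lj}/d_l$. If $d_l>0$, then \eqref{eq:basic} and $P_lx_l=x_l$ give
\[
x_l=\EE_l[P_{X_0}x_{X_1}]+B_l^+(Ax)_l/d_l .
\]
Let $\nu$ be an almost surely finite stopping time with $d_{X_m}>0$ for $m<\nu$. Iterate this identity up to $\min\{\nu,m\}$ and let $m\to\infty$. Projections are nonexpansive, so bounded convergence yields
\begin{equation}\label{eq:stop}
\big|x_l-\EE_l[P_{X_0}\cdots P_{X_\nu}x_{X_\nu}]\big|\le h\,\EE_l\sum_{m<\nu}\frac1{d_{X_m}} .
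\end{equation}
The last expectation is the mean time that the continuous-time walk needs for $\nu$ jumps.

The agents outside all root classes form a transient set, if there are any. Taking for $\nu$ the exit from this set proves (ii).

Part (i) is trivial if $R$ is a singleton. Otherwise choose $l_1,\dots,l_p\in R$, with $1\le p\le n$, whose subspaces $U_{l_q}$ intersect in $V_R$. Start in $R$, and stop when $l_1,\dots,l_p$ have been visited in this order. Each $R\setminus\{l_q\}$ is transient, so the mean duration is at most $n\tau$. On every path, the images of $P_{X_0},\dots,P_{X_\nu}$ intersect exactly in $V_R$.

Write $x_{l_p}=v_R+w$ with $v_R\in V_R$ and $w\perp V_R$. By \eqref{eq:stop} and Lemma~\ref{lem:proj}(i),
\[
|x_l-v_R|\le\rho|w|+n\tau h,\qquad l\in R .
\]
The case $l=l_p$ gives $|w|\le K_0\tau h$, and (i) follows.

If $\bar z_R=0$, then by (i)
\[
0=\re\sum_{l\in R}\pi_l\langle v_R,B_l^+x_l\rangle\ge|v_R|^2/\bar b-|v_R|K_0\tau h/\underline b .
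\]
Thus $|v_R|\le(\bar b/\underline b)K_0\tau h$. Together with (i) and (ii), this proves (iii).
\end{proof}

\begin{lemma}\label{lem:sector}
Let $H=54N\bar b/\underline b$. For all $x\in\UU$ and all $s\in\CC$ with $\re s\ge0$,
\[
|s|\,\|x\|\le H\,\|(sI+A)x\| .
\]
\end{lemma}

\begin{proof}
Normalize so that $\|x\|=|x_i|=1$ for some $i$. Put $u=(sI+A)x$, take any $h>\|u\|/\underline b$, and set
\[
\sigma=4h,\qquad g^T=\sigma\mathbf e_i^T(\sigma I+\LL)^{-1},
\]
where $\mathbf e_i$ is the $i$th unit vector. The matrix $\sigma(\sigma I+\LL)^{-1}$ is stochastic. So $g$ is a probability vector, and
\begin{equation}\label{eq:g}
g^T\LL=\sigma(\mathbf e_i-g)^T .
\end{equation}
Define
\[
\Phi=\sum_{l,j}g_lk_{lj}\langle x_l,x_l-x_j\rangle,\qquad m=\sum_lg_l|x_l|^2,\qquad q=\sum_lg_l\langle x_l,B_l^+x_l\rangle .
\]
Since $x_l\in U_l$, we have $q\ge m/\bar b$. By \eqref{eq:basic}, $\Phi=\sum_lg_l\langle x_l,B_l^+(u_l-sx_l)\rangle$. Consequently
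\begin{equation}\label{eq:Phi}
|\Phi+sq|\le h,\qquad\re\Phi\le h .
\end{equation}

We first bound $q$ from below. We have
\[
2\re\langle x_l,x_l-x_j\rangle=|x_l-x_j|^2+|x_l|^2-|x_j|^2 .
\]
By \eqref{eq:g}, it follows that $2\re\Phi\ge\sigma(1-m)$. With \eqref{eq:Phi} and $\sigma=4h$, this gives $m\ge1/2$, so $q\ge1/(2\bar b)$.

We next bound $|\Phi|$. Add a link of gain $\sigma$ from every agent to $i$, that is, let $c_{lj}=g_lk_{lj}+\sigma g_l(\mathbf e_i)_j$. By \eqref{eq:g}, $\sum_jc_{lj}=\sum_jc_{jl}$ for every $l$. Thus $[c_{lj}]$ is a circulation, and hence a nonnegative combination of directed cycles of length at most $N$.

Let $v_1,\dots,v_p,v_{p+1}=v_1$ be the values of $x$ along one such cycle, and let
\[
\psi=\sum_a\langle v_a,v_a-v_{a+1}\rangle=\sum_a\langle v_a-v_1,v_a-v_{a+1}\rangle .
\]
Then
\[
|\psi|\le\Big(\sum_a|v_a-v_{a+1}|\Big)^2\le N\sum_a|v_a-v_{a+1}|^2=2N\re\psi .
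\]
Therefore $\Psi:=\sum_{l,j}c_{lj}\langle x_l,x_l-x_j\rangle$ satisfies $|\Psi|\le2N\re\Psi$. The added links contribute $|\Psi-\Phi|\le2\sigma=8h$. So $\re\Psi\le9h$ and $|\Phi|\le(18N+8)h$.

Now \eqref{eq:Phi} gives $|s|q\le(18N+9)h\le27Nh$, and so $|s|\le54N\bar bh$. Let $h\downarrow\|u\|/\underline b$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coord}}

Let $x=Ay$. Then $x\in\UU$, so all $z_i$ vanish. By \eqref{eq:basic} and $P_RP_l=P_R$, we also have $\bar z_R=P_R\sum_{l\in R}\pi_l(Ly)_l=0$.

Conversely, if \eqref{eq:z} vanishes at $x$, then it vanishes at $\Pi x$, because $x-\Pi x\in\im A$. Lemma~\ref{lem:exit}(iii) gives $\Pi x=0$, that is, $x\in\im A$.

For surjectivity, take $x_l=z_l+v_R$ on each root class, with $v_R\in V_R$, and $x_l=z_l$ elsewhere. Then $\bar z_R=P_R\sum_{l\in R}\pi_lB_l^+v_R$, and this map of $v_R$ is positive definite on $V_R$.\qed

\subsection{Proof of Theorem~\ref{thm:flow}}

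Lemma~\ref{lem:Pi} gives the direct sum and the bound on $\Pi$. If $A=0$ there is nothing more to prove. Otherwise let $x\in\im A$ and $\re s\ge0$. By Proposition~\ref{prop:coord} and Lemmas~\ref{lem:exit}(iii) and~\ref{lem:sector},
\[
\|x\|\le K\tau\|Ax\|\le K\tau(1+H)\|(sI+A)x\|\le2KH\tau\|(sI+A)x\| .
\]
Put $\gamma=1/(4KH\tau)$, and let $\tilde A$ be the restriction of $A-\gamma I$ to $\im A$. Then
\[
\|(sI+\tilde A)x\|\ge\tfrac12\|(sI+A)x\|\ge|s|\,\|x\|/(2H).
\]
So $\|(sI+\tilde A)^{-1}\|\le2H/|s|$ for $\re s\ge0$, $s\ne0$.

The rest is the standard estimate for analytic semigroups. Let $\vartheta=1/(4H)$. A point $s$ with $\pi/2\le|\arg s|\le\pi/2+\vartheta$ is within $\vartheta|s|$ of one of $\pm\mathrm i|s|$. A Neumann series therefore gives $\|(sI+\tilde A)^{-1}\|\le4H/|s|$ for all $s\neq0$ with $|\arg s|\le\pi/2+\vartheta$.

For $t>0$, consider the contour formed by the rays $\arg s=\pm(\pi/2+\vartheta)$, $|s|\ge1/t$, and the arc $|s|=1/t$ that joins them through the right half-plane. The spectrum of $-\tilde A$ lies to its left. Integrating $(2\pi\mathrm i)^{-1}e^{st}(sI+\tilde A)^{-1}$ along it gives
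\[
\|e^{-t\tilde A}\|\le4H\Big(e+\frac1\pi\int_1^\infty e^{-y\sin\vartheta}\,\frac{dy}y\Big)\le4H\big(4+\ln(8H)\big).
\]
Finally, $E(t)=e^{-\gamma t}e^{-t\tilde A}(I-\Pi)$ and $\|I-\Pi\|\le1+\Gamma$. The numbers $\Gamma$, $K$ and $H/N$ depend only on the set $\{B_1,\dots,B_N\}$.\qed

\subsection{Proof of Theorem~\ref{thm:out}}

Now $A=L\bC$. The preceding results apply to $A'=\bC L$. Denote the corresponding objects by $\Pi'$, $E'$ and $\mu'$, so that \eqref{eq:mu} holds for them. Since $\im A'\subset\UU$, the projection $\Pi'$ maps $\UU$ into $\UU\cap\ker A'$.

Let $a_{iR}$ be the probability that the walk from $i$ reaches $R$. Given vectors $v_R$, the unique solution of $L\tilde y=0$ that equals $v_R$ on each root class $R$ is
\[
\tilde y_i=\sum_Ra_{iR}v_R .
\]

(i) Choose $R$, $i$ and $v\in V_R\setminus U_i$ with $a_{iR}>0$. Let $y^0\in\UU$ equal $v$ on $R$ and $0$ elsewhere, and let $y=\Pi'y^0=\lim_{t\to\infty}e^{-tA'}y^0$. Each root class evolves autonomously and starts in consensus, so $y=y^0$ on all root classes. If $Ly=0$, then $y_i=a_{iR}v\notin U_i$, which contradicts $y\in\UU$. Thus $x=\bC^+y$ satisfies $Ax=Ly\ne0$ and $A^2x=LA'y=0$. In particular, $e^{-tA}x=x-tAx$ diverges.

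(ii) Let $y\in\UU\cap\ker A'$. By Lemma~\ref{lem:exit}(i), $y$ equals some $v_R\in V_R$ on each root class. The corresponding $\tilde y$ lies in $\UU$ by \eqref{eq:nest}. Lemma~\ref{lem:exit}(ii), applied to $y-\tilde y$, gives $y=\tilde y$. So $Ly=0$, and we conclude that $L\Pi'\bC=0$. Comparing power series, we get
\[
e^{-tA}=I-L\int_0^te^{-\theta A'}d\theta\;\bC=I-L\int_0^tE'(\theta)\,d\theta\;\bC .
\]
Hence $e^{-tA}$ converges. By the Jordan form, the direct sum holds and the limit is $\Pi$. Since $\|L\|\le2\max_id_i\le2\chi/\tau$,
\[
\|E(t)\|\le2\chi\|\bC\|\mu'^2e^{-t/(\mu'\tau)},\qquad\|\Pi\|\le1+\|E(0)\| .
\]

(iii) If the graph is balanced, $\LL^T$ is the Laplacian of the reversed graph. The two graphs have the same closed sets, and hence the same transient sets. By \eqref{eq:tau}, the reversed graph has exit time at most $N\tau$. Apply Theorem~\ref{thm:flow} to $A^T=\bC(\LL^T\otimes I_n)$, and use $\|X^T\|\le N\|X\|$.\qed

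\section{Proofs for Section~\ref{sec:behavior}}

The upper bounds use the coupling only through \eqref{eq:mu}, which implies
\[
\|I-\Pi\|\le\mu,\qquad\|e^{-tA}\|\le2\mu,\qquad\int_0^\infty\|E(t)\|\,dt\le\mu^2\tau .
\]
Let $F_0=\sup_t\|F(t,0)\|$.

\subsection{Proof of Theorem~\ref{thm:main}}

We first record a standard perturbation bound. Let $p$ take values in $\ker A$ and solve $\dot p=\Pi F(t,p)+\Delta(t)$, with $\Delta$ locally bounded. Then
\begin{equation}\label{eq:pert}
\|p(t)-\xi(t)\|\le\kappa e^{-\lambda t}\|p(0)-\xi(0)\|+\kappa\int_0^te^{-\lambda(t-\theta)}\|\Delta(\theta)\|\,d\theta .
\end{equation}
To see this, partition $[0,t]$ by points $\theta_m$, and let $\zeta_m$ solve \eqref{eq:blend} with $\zeta_m(\theta_m)=p(\theta_m)$. Gronwall's inequality on $[\theta_m,\theta_{m+1}]$, followed by contraction, gives
\[
\|\zeta_{m+1}(t)-\zeta_m(t)\|\le(1+o(1))\,\kappa e^{-\lambda(t-\theta_{m+1})}\int_{\theta_m}^{\theta_{m+1}}\|\Delta(\theta)\|\,d\theta,
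\]
uniformly in $m$ as the mesh tends to zero. Summing, and comparing $\zeta_0$ with $\xi$, proves \eqref{eq:pert}.

With $p\equiv0$, \eqref{eq:pert} gives $\|\xi(t)\|\le\kappa\mu(r+F_0/\lambda)$. Put
\[
\bar r=\kappa\mu(r+F_0/\lambda)+\mu r+1+r .
\]
Let $\ell>0$ be a Lipschitz constant of $F$ on the ball of radius $\bar r$, and let $\bar F=F_0+\ell\bar r$.

Now take $p=\Pi x$ and $w=(I-\Pi)x$, and set
\[
a(t)=\|p(t)-\xi(t)\|+\|w(t)-E(t)x(0)\| .
\]
Then $a(0)=0$, and $a(t)$ bounds the left side of \eqref{eq:err}. As long as $a\le1+r$, both $x$ and $p$ lie in the ball of radius $\bar r$. Variation of constants gives
\[
\|w(t)-E(t)x(0)\|=\Big\|\int_0^tE(t-\theta)F(\theta,x(\theta))\,d\theta\Big\|\le\mu^2\bar F\tau .
\]
Also $\dot p=\Pi F(t,p)+\Delta$, with
\[
\|\Delta(t)\|\le\mu\ell\|w(t)\|\le\mu\ell\big(r\|E(t)\|+\mu^2\bar F\tau\big).
\]
By \eqref{eq:pert},
\[
a(t)\le M\tau,\qquad M:=\mu^2\bar F+\kappa\mu^3\ell\,(r+\bar F/\lambda).
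\]
If $\tau\le\tau^*:=(1+r)/(2M)$, then $a$ never reaches $1+r$. So the solution is global and \eqref{eq:err} holds.

If $F$ is globally Lipschitz, $\ell$ is fixed and $M$ is affine in $r$. Then $M\le M_0(1+r)$ with $M_0$ independent of $r$, and $\tau^*=1/(2M_0)$ works for every $r$.\qed

\subsection{Proof of Theorem~\ref{thm:attr}}

\begin{lemma}\label{lem:finite}
Fix $r',T'>0$. There are uniform $\tau_0,M_1>0$ with the following property. Let $\tau\le\tau_0$ and $\|x(t_0)\|\le r'$. Suppose that the solution $\zeta$ of \eqref{eq:blend} with $\zeta(t_0)=\Pi x(t_0)$ satisfies $\|\zeta\|\le r'$ on $\mathcal I=[t_0,t_0+T']$. Then $x$ exists on $\mathcal I$, and $\varepsilon(t):=x(t)-\zeta(t)-E(t-t_0)x(t_0)$ satisfies there
\[
\|\varepsilon(t)\|\le M_1\tau b,\qquad b:=\|(I-\Pi)x(t_0)\|+\sup_{\theta\in\mathcal I}\|(I-\Pi)F(\theta,\zeta(\theta))\| .
\]
\end{lemma}

\begin{proof}
Let $\ell$ be a Lipschitz constant of $F$ on the ball of radius $(1+\mu)r'+1$. Variation of constants gives
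\[
\varepsilon(t)=\int_{t_0}^te^{-(t-\theta)A}\big[F(\theta,x)-F(\theta,\zeta)\big]d\theta+\int_{t_0}^tE(t-\theta)F(\theta,\zeta)\,d\theta .
\]
Recall that $E(t)=E(t)(I-\Pi)$. As long as $\|\varepsilon\|\le1$, we therefore have
\[
\|\varepsilon(t)\|\le2\mu\ell\int_{t_0}^t\|\varepsilon(\theta)\|\,d\theta+(2\mu^3\ell+\mu^2)\tau b .
\]
Gronwall's inequality gives the bound with $M_1=(2\mu^3\ell+\mu^2)e^{2\mu\ell T'}$. Since $b\le\mu(r'+F_0+\ell r')$, a uniform $\tau_0$ keeps $\|\varepsilon\|$ below $1$ on all of $\mathcal I$.
\end{proof}

Below, ``for small $\tau$'' always refers to a uniform threshold. Put
\[
D(t)=\|\Pi x(t)\|_\AAA+\|(I-\Pi)x(t)\|\ge\|x(t)\|_\AAA .
\]
In the setting of Lemma~\ref{lem:finite},
\begin{equation}\label{eq:D}
D(t)\le\|\zeta(t)\|_\AAA+\|E(t-t_0)\|\,\|(I-\Pi)x(t_0)\|+2\mu\|\varepsilon(t)\| .
\end{equation}
By (b), the lemma applies on $[0,T]$. For small $\tau$ it gives \eqref{eq:err} on this interval, and \eqref{eq:D} gives $D(T)\le\delta$.

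Suppose that $D_0:=D(t_0)\le\delta$. By (a), the lemma applies with $r'=r+\delta+\beta(\delta,0)$ and any fixed $T'$. Comparing $\zeta(\theta)$ with a nearest point of $\AAA$ gives $b\le D_0+\varphi+\mu\ell\beta(D_0,0)$. Hence, for $0\le\theta\le T'$ and a uniform $M_2$ that depends on $T'$,
\begin{equation}\label{eq:step}
D(t_0+\theta)\le\beta(D_0,\theta)+\mu e^{-\theta/(\mu\tau)}D_0+M_2\tau\big(D_0+\beta(D_0,0)+\varphi\big).
\end{equation}
Note that $\varphi\le\mu(F_0+\ell r)$ is uniformly bounded.

(i) Choose $\eta'\in(0,\delta]$ with $\beta(\eta',0)+(\mu+1)\eta'\le\eta$, and then $T'>0$ with $\beta(\delta,T')\le\eta'/2$. For small $\tau$,
\[
\mu\delta e^{-T'/(\mu\tau)}+M_2\tau\big(\delta+\beta(\delta,0)+\varphi\big)\le\eta'/2 .
\]
By \eqref{eq:step} and induction, the solution is global and $D(T+mT')\le\eta'$ for all $m\ge1$. Applying \eqref{eq:step} between these instants gives $D(t)\le\eta$ for all $t\ge T+T'$.

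(ii) Choose $T'>0$ with $\kappa e^{-\lambda T'}\le1/4$. For small $\tau$ we have $\mu e^{-T'/(\mu\tau)}+M_2\tau(1+\kappa)\le1/4$ and $M_2\tau\varphi\le\delta/2$. Then \eqref{eq:step} gives
\[
D(t_0+T')\le D_0/2+M_2\tau\varphi\le\delta,
\]
and $D\le(\kappa+\mu+1)D_0+M_2\tau\varphi$ on $[t_0,t_0+T']$. Iterating from $t_0=T$ proves both claims.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $S$ attain the maximum in \eqref{eq:tau}. Set $B_i=1$ and $f_i=1$ for $i\in S$. Set $B_i=0$ and $f_i=-x_i$ for $i\notin S$.

Since $\LL_S$ is invertible, $\im A$ consists of the vectors supported on $S$. The vector $F(\xi)+\xi$ is supported on $S$, so $\Pi F(\xi)=-\xi$ on $\ker A$. This does not depend on the choice of $f_i$ for $i\in S$.

From $x(0)=0$ we have $\xi\equiv0$, the agents outside $S$ stay at zero, and $\dot x_S=\mathbf 1-\LL_Sx_S$. Thus $x_S(t)\to\LL_S^{-1}\mathbf 1$, whose largest entry is $\tau$.

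Now let $\tau>N$. Some entry $(\LL_S^{-1})_{ij}$ exceeds $1$. The strong Markov property at the first visit to $j$ gives $(\LL_S^{-1})_{jj}\ge(\LL_S^{-1})_{ij}$. So the Perron root of $\LL_S^{-1}$ exceeds $1$, and $\LL_S$ has an eigenvalue in $(0,1)$. With $f_i=x_i$ on $S$, the vectors supported on $S$ form an invariant subspace. On it $\dot x_S=(I-\LL_S)x_S$, which is unstable.\qed

\end{document}
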